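\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[linktocpage=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\supp}{\operatorname{supp}}

\title{\bf Exact Neural Network Field Theory with $d+2$ Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recent no-go theorems suggest that a neural network of finite width cannot define a quantum field theory. We prove that one fixed cosine network, with two hidden layers and $d+2$ neurons, reproduces exactly all separated-point correlation functions of any $d$-dimensional scalar theory with real Schwinger functions. Only the probability law of the parameters depends on the theory, and the resulting random field is Euclidean invariant. One more neuron covers complex Schwinger functions. The correlators of a finite network can therefore satisfy all of the Osterwalder--Schrader axioms. For $d\geq2$, we show that two hidden layers and at least $d+1$ neurons are necessary, and that invariance of the ensemble forces infinite estimator variance. Without invariance, the same network gives exact correlators of separated block spins at all scales, with bounded estimators.
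\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A Euclidean quantum field theory (QFT) is specified by its Schwinger functions at pairwise distinct points. The Osterwalder--Schrader (OS) axioms are conditions on these functions, and the Lorentzian theory is reconstructed from them \cite{OS}. Neural network field theory (NN-FT) \cite{HMS,Halverson} seeks to write them as averages
\begin{align}\label{nnft}
S_n(x_1,\ldots,x_n)=\int P(d\theta)\,\phi_\theta(x_1)\cdots\phi_\theta(x_n)\,,
\end{align}
where the \emph{architecture} $\phi_\theta$ is a parameterized family of functions and $P$ is a probability law for the parameters.

With countably many parameters, such representations exist for quantum mechanics \cite{FH} and for any probability measure on tempered distributions \cite{FHM}. An interacting model has also been constructed as an infinite-width limit \cite{Frank}. The Borel isomorphism theorem reduces the parameter count to one \cite{FHM}, but the resulting map is not given by a finite formula.

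For networks of finite width, the known results point the other way. Ferko and Mutchler \cite{FM} proved that a single hidden layer cannot reproduce all correlation functions of a non-trivial clustering QFT in $d\geq2$, whatever the joint law of its parameters. They conjectured a similar obstruction for deep networks. They also suggested that obstructions might persist for any network using boundedly many operations, and for theories with a sign problem. Finite pointwise variance is incompatible with the axioms for a non-trivial theory in $d\geq2$ \cite{FM,Harvey}. In $d=1$, Hashimoto et al.\ \cite{Hashimoto} showed that for many activations, including the cosine, a stationary finite network which is reflection positive on all bounded observables has constant paths. For a prescribed unitary continuum theory, the exact finite-width constructions known to us stop at the two-point function \cite{Halverson,FM,Harvey,Hashimoto}.

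We show that for the Schwinger functions themselves there is no finite-width obstruction. Consider the network
\begin{align}\label{cosnet}
\phi_\theta(x)=a\cos\Big(\sum_{i=0}^{d}\lambda_i\cos(w_i\cdot x+b_i)+c\Big)\,.
\end{align}
It has $d+1$ neurons in its first hidden layer and one in its second. In four dimensions this is six neurons and $32$ parameters. Our results are as follows.

\begin{enumerate}[label=(\roman*)]
\item \textbf{Exact realization.} For every scalar QFT with real Schwinger functions, there is a law $P$ for which (\ref{cosnet}) is a Euclidean-invariant random field and (\ref{nnft}) holds for all $n$, after smearing with test functions of disjoint supports. Every such average converges absolutely, and there is no cutoff or limit to take. A variant of the same size satisfies (\ref{nnft}) pointwise. Complex Schwinger functions cost one extra neuron, and $P$ remains non-negative (Theorem \ref{thm:main}).

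\item \textbf{Size.} For non-trivial clustering theories in $d\geq2$, a single hidden layer fails at every width, even at separated points. So does a first layer with fewer than $d$ neurons, at every depth. Thus (\ref{cosnet}) has minimal depth and is within one neuron of minimal size (Theorem \ref{thm:size}).

\item \textbf{Variance.} For such theories, every translation-invariant realization by bounded real functions has two-point estimators of infinite variance (Theorem \ref{thm:variance}). If one drops invariance of the law and asks only for dyadic block spins, then (\ref{cosnet}) gives exact correlators with bounded estimators (Theorem \ref{thm:blocks}).
\end{enumerate}

If correlation functions are understood as in \cite{OS}, the obstruction of \cite{FM} is therefore true for one hidden layer and false for two. The restriction to separated points is essential. We do not match moments with overlapping test functions, which are also required in \cite{FM}. Nor do we claim that the field \emph{measure} is reflection positive on bounded observables or ergodic, as in the axioms of \cite{GJ}. There is thus no conflict with the theorems above. Their additional hypotheses concern data which are not needed to reconstruct the quantum theory.

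The mechanism is simple. Take a field made of $n$ narrow bumps of height $t$, and draw it with probability proportional to $t^{-n}$. It contributes a finite amount to the $n$-point function. Its contribution to lower correlators vanishes as $t\to\infty$, and it contributes nothing to higher correlators unless two insertions fall in the same bump. Such rare configurations let us adjust one correlator at a time, while pushing the errors toward coincident points. Two things then need proof: that a fixed network can produce these configurations, and that infinitely many adjustments converge absolutely.

Several ingredients have precedents. Adjusting moments one at a time, using small masses placed far away, is familiar from the classical theorem that every real sequence is the moment sequence of a signed measure \cite{Boas}. Borchers and Yngvason \cite{BY,Yngvason} used the freedom at coincident points to study representations of Schwinger functions by measures, generally complex, on the full space of distributions. Universal approximation at fixed size goes back to \cite{MP}. We take the use of Kronecker's theorem from \cite{Yar21,Yar23}, and that of floor neurons from \cite{SYZ}. Networks of the form (\ref{cosnet}) are known \emph{not} to be dense in the uniform norm \cite{Yar23}. We use stationary phase to show that they approximate in the sense of distributions, which suffices for field theory.

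Section \ref{sec:exact} proves the realization theorem. Section \ref{sec:requires} treats depth, width and variance, and Section \ref{sec:conclusion} collects some open questions.

\section{Exact Realizations at Finite Width}\label{sec:exact}

Let $d\geq1$, and let $X_n\subset(\R^d)^n$ be the set of $n$-tuples of distinct points. A Euclidean motion is a map $x\mapsto Ox+y$ with $O\in SO(d)$. An \emph{$n$-point correlator} is a continuous function on $X_n$ which is invariant under permutations and Euclidean motions. A \emph{Schwinger family} is a sequence $S=(S_n)_{n\geq1}$ of such correlators. We impose no positivity condition and no bound on growth.

Every scalar Wightman theory gives a Schwinger family, since its Schwinger functions are real analytic on $X_n$ \cite{OS}. The family is real if the field is Hermitian and the theory is parity invariant. The definition also covers time-translation-invariant quantum mechanics and non-unitary scalar theories.

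We write $\phi(f)=\int\phi f$ and $S_n(f_1,\ldots,f_n)=\int S_n\,f_1\otimes\cdots\otimes f_n$, with real test functions. A pair $(\phi_\theta,P)$ \emph{realizes} $S$ if
\begin{align}\label{realize}
\E\big[\,|\phi_\theta(f_1)\cdots\phi_\theta(f_n)|\,\big]<\infty\,,\qquad
\E\big[\phi_\theta(f_1)\cdots\phi_\theta(f_n)\big]=S_n(f_1,\ldots,f_n)
\end{align}
for all $n$ and all $f_j\in C_c^\infty(\R^d)$ with pairwise disjoint supports. These numbers determine $S_n$ on $X_n$. The realization is \emph{pointwise} if (\ref{realize}) also holds for delta functions at distinct points. As in \cite{FM}, the parameters may have any joint probability law.

For pointwise realizations we use a second architecture with $d+2$ neurons,
\begin{align}\label{floornet}
\phi_\theta(x)=a\cos\Big(\lambda\cos\Big(\sum_{i=1}^d\kappa_i\lfloor w_i\cdot x+b_i\rfloor+b_0\Big)+c\Big)\,.
\end{align}
The \emph{complex version} of either architecture has a second neuron in its last hidden layer, with its own weights and bias and with an imaginary output weight. It has $d+3$ neurons.

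\begin{theorem}[Exact realization]\label{thm:main}
Every real Schwinger family is realized by the architecture (\ref{cosnet}), and is realized pointwise by the architecture (\ref{floornet}). The same holds for every complex Schwinger family with the complex versions of these architectures. In each case $P$ can be chosen so that the law of the field is invariant under Euclidean motions.
\end{theorem}

If the target obeys the OS axioms, then so do the correlators of the network, since they are the same functions on $X_n$. For example, in the real case let $F$ be a polynomial in smeared fields at positive times, with disjoint supports within each monomial, and let $\Theta$ be time reflection. Each monomial of $\overline{\Theta F}\,F$ again has disjoint supports. The average $\E[\overline{\Theta F}\,F]$ therefore exists and is non-negative.

We prove all cases together, using the following language.
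\begin{itemize}
\item For (\ref{cosnet}), a \emph{probe} is a function $f\in C_c^\infty(\R^d)$ whose support has diameter at most one and which satisfies $\|f\|_{C^{2d}}\leq1$. It is \emph{fine} if also $\|f\|_{C^{3d+1}}\leq1$. We use rotation-invariant $C^s$ norms.
\item For (\ref{floornet}), a probe is a delta function, and every probe is fine.
\end{itemize}
Both classes are invariant under Euclidean motions, and $|v(f)|\leq\sup|v|$ for every probe $f$ and bounded function $v$.

\subsection{Periodic Field Draws}\label{sec:draws}

We first show that the two networks can imitate arbitrary periodic data on a grid. Fix $h>0$ and an integer $M\geq2$, and let $q$ be the least prime with $q\geq M^d$. For $m\in\Z^d$ define
\begin{align}\label{lattice}
J(m)=\sum_{i=1}^dM^{i-1}m_i \bmod q\,,\qquad Q_m=hm+[-\tfrac h2,\tfrac h2)^d\,,
\end{align}
and let $\Lambda=h\ker J$. This is a lattice of covolume $V=qh^d$.

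\begin{lemma}\label{lem:cells}
Let $U:\Z/q\Z\to\R$ and $\delta>0$. The architecture (\ref{cosnet}) has a $2\Lambda$-periodic draw such that
\begin{align}\label{cellestimate}
\Big|h^{-d}\int_{Q_m}\phi_\theta\,g-U(J(m))\,g(hm)\Big|\leq\delta\,\|g\|_{C^{2d}}
\end{align}
for all $m$ and all smooth real $g$. The architecture (\ref{floornet}) has a $\Lambda$-periodic draw with $|\phi_\theta-U(J(m))|\leq\delta$ on every $Q_m$. In both cases, only the parameters of the last neuron depend on $U$ and $\delta$.
\end{lemma}

\begin{proof}
Put $\gamma_j=\cos(2\pi j/q+1)$, so that $\sum_{j=0}^{q-1}\gamma_j=0$. We claim that $\gamma_0,\ldots,\gamma_{q-2}$ are linearly independent over $\mathbb Q$. A relation with rational coefficients $r_j$ reads
\begin{align}
\operatorname{Re}(e^{i}z)=0\,,\qquad z=\sum_{j=0}^{q-2}r_je^{2\pi ij/q}\,.
\end{align}
If $z\neq0$, then $e^{2i}=-\bar z/z$ is algebraic, contrary to the Hermite--Lindemann theorem. If $z=0$, all $r_j$ vanish, because $e^{2\pi i/q}$ has degree $q-1$ over $\mathbb Q$. This proves the claim. By Kronecker's theorem, the line $\lambda\mapsto(\lambda\gamma_0,\ldots,\lambda\gamma_{q-2})$ is dense in $(\R/2\pi\Z)^{q-1}$.

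Choose $a_0>\max|U|$ and real numbers $t_j$ with $U(j)=a_0\cos t_j$, and set $c=q^{-1}\sum_jt_j$. We can pick $\lambda$ so that $\lambda\gamma_j$ is as close as we like to $t_j-c$ modulo $2\pi$ for $j\leq q-2$. Both sequences sum to zero over all $j$, so the same is then true for $j=q-1$. We may thus arrange that
\begin{align}\label{kronecker}
|a_0\cos(\lambda\gamma_j+c)-U(j)|\leq\delta/2\qquad\text{for all }j\,.
\end{align}

Let $\mathbf e_i$ be the standard basis of $\R^d$. In (\ref{floornet}), take $a=a_0$, $b_0=1$, and
\begin{align}
w_i=\mathbf e_i/h\,,\qquad b_i=\tfrac12\,,\qquad\kappa_i=2\pi M^{i-1}/q\qquad(1\leq i\leq d)\,.
\end{align}
The draw equals $a_0\cos(\lambda\gamma_{J(m)}+c)$ on $Q_m$, as required.

In (\ref{cosnet}), let $\omega\in\frac\pi4+2\pi\mathbb N$ be large, and take
\begin{align}
a&=a_0\Big(\frac{\pi\omega}{2}\Big)^{d/2},\qquad w_0=\frac{2\pi}{qh}(1,M,\ldots,M^{d-1})\,,\qquad b_0=1\,,\qquad\lambda_0=\lambda\,,\nonumber\\
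w_i&=\frac\pi h\,\mathbf e_i\,,\qquad b_i=0\,,\qquad\lambda_i=\omega\qquad(1\leq i\leq d)\,.
\end{align}
This draw is $2\Lambda$-periodic and equals
\begin{align}
\phi_\theta(x)=a\operatorname{Re}\Big[e^{i\omega\sum_\mu\cos(\pi x^\mu/h)}H(x)\Big]\,,\qquad H(x)=e^{i\lambda\cos(w_0\cdot x+1)+ic}\,.
\end{align}
The function $H$ is independent of $\omega$ and has bounded derivatives of every order.

For a function $g$ on $[-\frac\pi2,\frac\pi2]$, write $g(t)=g(0)+g_1(t)\sin t$, where $\|g_1\|_{C^1}\leq C\|g\|_{C^2}$. Stationary phase on the first term and integration by parts on the second give
\begin{align}
\int_{-\pi/2}^{\pi/2}dt\,e^{\pm i\omega\cos t}g(t)=\sqrt{\frac{2\pi}{\omega}}\,e^{\pm i(\omega-\pi/4)}g(0)+O(\omega^{-1})\|g\|_{C^2}\,.
\end{align}
Our choice of $\omega$ makes the phase factor equal to one for both signs. On $Q_m$, substitute $t=\pi x^\mu/h-\pi m_\mu$ and apply this estimate to one coordinate at a time. Each coordinate uses two derivatives, so
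\begin{align}
\Big(\frac{\pi\omega}{2}\Big)^{d/2}\int_{Q_m}e^{i\omega\sum_\mu\cos(\pi x^\mu/h)}Hg=h^dH(hm)\,g(hm)+O(\omega^{-1/2})\|g\|_{C^{2d}}\,,
\end{align}
uniformly in $m$. Since $\operatorname{Re}H(hm)=\cos(\lambda\gamma_{J(m)}+c)$, the bound (\ref{cellestimate}) follows from (\ref{kronecker}) for large $\omega$.
\end{proof}

In words, $d$ of the first-layer neurons make a Dirac comb, and the remaining one sets the height of each tooth. Refining the comb gives the statement we need.

\begin{lemma}\label{lem:periodic}
Fix $\ell>0$ and take $h=\ell/M$. The $\Lambda$-translates of $[0,\ell)^d$ are disjoint, $V\leq2\ell^d$, and $V\to\ell^d$ as $M\to\infty$. Let $u$ be continuous with compact support in $(0,\ell)^d$, and put $u_\Lambda=\sum_{v\in\Lambda}u(\cdot-v)$. For every $\delta>0$ and all sufficiently large $M$, there is a $2\Lambda$-periodic draw with
\begin{align}
|\phi_\theta(f)-u_\Lambda(f)|\leq\delta\qquad\text{for every probe }f\,.
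\end{align}
For complex $u$ this holds with the complex architectures.
\end{lemma}

\begin{proof}
Suppose $J(m)=0$ and $|m_i|<M$ for all $i$. Then $|\sum_iM^{i-1}m_i|<q$, so the sum is zero, and reducing successively modulo $M$ gives $m=0$. This proves disjointness. The claims about $V=\ell^dq/M^d$ follow from Bertrand's postulate and the prime number theorem.

Apply Lemma \ref{lem:cells} with $U(J(m))=u_\Lambda(hm)$. The functions $u_\Lambda$ have a bound and a modulus of continuity which do not depend on $M$. This settles the case (\ref{floornet}). For (\ref{cosnet}), sum (\ref{cellestimate}) over the cells meeting $\supp f$, whose total volume is at most $3^d$ when $h\leq1$. Then $\phi_\theta(f)$ is as close as we wish to $h^d\sum_mu_\Lambda(hm)f(hm)$. This Riemann sum differs from $u_\Lambda(f)$ by $o(1)$ as $M\to\infty$, uniformly over probes. For complex $u$, treat the real and imaginary parts with the same $M$.
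\end{proof}

Periodic draws are easily made into invariant ensembles. Write $v^{O,y}(x)=v(Ox+y)$. If $v$ is bounded, measurable and periodic under a lattice, let $\langle v\rangle$ be the law of $v^{O,y}$, where $O$ is Haar distributed on $SO(d)$ and $y$ is uniform on a period cell. This law is Euclidean invariant. When $v=\phi_\theta$, it comes from a law on the parameters, because the motion acts by
\begin{align}
w_i\mapsto O^Tw_i\,,\qquad b_i\mapsto b_i+w_i\cdot y\,.
\end{align}
A \emph{network measure} is a finite sum $\nu=\sum_\alpha p_\alpha\langle\phi_{\theta_\alpha}\rangle$ with $p_\alpha\geq0$ and periodic $\phi_{\theta_\alpha}$. Its moments
\begin{align}
G_n[\nu](x_1,\ldots,x_n)=\int\nu(d\phi)\,\phi(x_1)\cdots\phi(x_n)
\end{align}
are bounded correlators. They are continuous even for (\ref{floornet}), since translation is continuous in $L^1$ of a torus.

\subsection{Splitting a Correlator into Bumps}\label{sec:split}

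We will match correlators on an increasing sequence of windows,
\begin{align}
K^n_L=\{x\in X_n:\ 2^{-L}\leq|x_j-x_k|\leq2^L\text{ for all }j\neq k\}\,.
\end{align}
A tuple $f=(f_1,\ldots,f_n)$ of probes \emph{lies in window $L$} if $\supp f_1\times\cdots\times\supp f_n\subset K^n_L$. For a correlator $R$ and a measure $\nu$ on fields, set
\begin{align}
\|R\|_L=\sup_{f}|R(f_1,\ldots,f_n)|\,,\qquad
A^n_L[\nu]=\sup_{f\text{ fine}}\int\nu(d\phi)\prod_{j=1}^n|\phi(f_j)|\,,
\end{align}
where both suprema run over tuples in window $L$. The first quantity measures the error in a correlator, and the second controls absolute convergence. Note that $\|R\|_L\leq\sup_{K_L^n}|R|$.

The next lemma writes $R$ approximately as a sum of products of small bumps. The approximation holds on a large window, while the cost in absolute value on a smaller window depends only on the size of $R$ near that smaller window.

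\begin{lemma}\label{lem:split}
For each $L\geq1$ there is a constant $C_L$ with the following property. Let $R$ be an $n$-point correlator with $n\leq L+1$, and let $\epsilon>0$. Then there are finitely many tuples $(\psi^\alpha_1,\ldots,\psi^\alpha_n)$ of continuous functions, each with support of diameter at most $2^{-L-3}$, such that
\begin{align}
\Big|\sum_\alpha\int d^dy\prod_{j=1}^n\psi_j^\alpha(x_j+y)-R(x)\Big|&\leq\epsilon\qquad\text{for }x\in K^n_{L+1}\,,\label{split1}\\
\sum_\alpha\int d^dy\prod_{j=1}^n\big|\psi^\alpha_j(\cdot+y)(f_j)\big|&\leq C_L\|R\|_L\label{split2}
\end{align}
for all fine probes $(f_1,\ldots,f_n)$ in window $L-1$. The functions are real if $R$ is real.
\end{lemma}

\begin{proof}
Let $B=[-r,r]^d$ have diameter $2^{-L-3}$. Choose a real $\chi\in C_c^\infty((-r,r)^d)$ with $\sum_{m\in\Z^d}\chi(x-rm)^2=1$, so that $\int\chi^2=r^d$. For $\beta\in(\Z^d)^n$ with $\beta_1=0$, define
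\begin{align}
B_\beta=\prod_{j}(B+r\beta_j)\,,\qquad\chi_\beta(x)=\prod_j\chi(x_j-r\beta_j)\,.
\end{align}
Let $I$ be the finite set of such $\beta$ for which $B_\beta$ meets $K^n_{L+1}$. Each distance $|x_j-x_k|$ varies by at most $2^{-L-2}$ on a box. Hence $B_\beta\subset X_n$ for $\beta\in I$, and any box which meets $K^n_{L-1}$ is contained in $K^n_L$. Translation invariance of $R$ gives
\begin{align}\label{partition}
R(x)=r^{-d}\sum_{\beta\in I}\int d^dy\,(\chi_\beta^2R)(x_1+y,\ldots,x_n+y)\,,\qquad x\in K^n_{L+1}\,.
\end{align}
In each term, $y$ ranges over a set of volume at most $(2r)^d$. To obtain (\ref{split1}), it is therefore enough to approximate each $\chi_\beta^2R$ uniformly by a finite sum of products supported in $B_\beta$. Numerical coefficients are absorbed into the first factor. A box which misses $K^n_{L-1}$ contributes nothing to (\ref{split2}), so in proving that bound we may assume $B_\beta\subset K^n_L$.

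\emph{Delta-function probes.} Take a continuous non-negative partition of unity $\{\eta_\xi\}$ on $B$, indexed by finitely many points $\xi\in B$, with $\eta_\xi$ supported close to $\xi$. By uniform continuity, $\chi_\beta^2R$ is approximated by
\begin{align}
\sum_{\xi_1,\ldots,\xi_n}R(\xi_1+r\beta_1,\ldots,\xi_n+r\beta_n)\prod_j(\chi^2\eta_{\xi_j})(x_j-r\beta_j)\,.
\end{align}
If $B_\beta\subset K^n_L$, the absolute values of these terms sum to at most $\|R\|_L\chi_\beta^2(x)$. This gives (\ref{split2}).

\emph{Smooth probes.} Let $e_k$, $k\in\Z^d$, be the real orthonormal basis of $L^2(B)$ made of products of sines and cosines with frequencies $\pi|k_\mu|/r$. Put $g_{j,k}=(\chi e_k)(\cdot-r\beta_j)$. The function $\chi_\beta R$ is continuous and vanishes near the boundary of $B_\beta$, so the Fej\'er means of its Fourier series converge to it uniformly. Multiplying them by $\chi_\beta$, we approximate $\chi_\beta^2R$ by finite sums
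\begin{align}
\sum_{k_1,\ldots,k_n}s_{k_1\ldots k_n}\,R(g_{1,k_1},\ldots,g_{n,k_n})\prod_jg_{j,k_j}(x_j)\,,\qquad0\leq s_{k_1\ldots k_n}\leq1\,.
\end{align}
Below, $C$ depends only on $d$ and $L$. Each $g_{j,k}$ is $C(1+|k|)^{2d}$ times a probe. If $B_\beta\subset K^n_L$, it follows that
\begin{align}
|R(g_{1,k_1},\ldots,g_{n,k_n})|\leq C\|R\|_L\prod_j(1+|k_j|)^{2d}\,.
\end{align}
For a fine probe $f_j$, integration by parts gives
\begin{align}
|g_{j,k}(\cdot+y)(f_j)|\leq C(1+|k|)^{-3d-1}\,,
\end{align}
and the left side vanishes for $y$ outside a set of volume $(1+2r)^d$. Since $\sum_{k\in\Z^d}(1+|k|)^{-d-1}$ converges and $I$ does not depend on $R$ or $\epsilon$, we obtain (\ref{split2}).
\end{proof}

\subsection{Rare Clusters}\label{sec:clusters}

We now turn each tuple of bumps into a field which is tall and rarely drawn. The signs or phases in $R$ are carried by the bumps, so the weights stay non-negative.

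\begin{lemma}\label{lem:correct}
Let $L\geq1$, let $R$ be an $n$-point correlator with $n\leq L+1$, and let $\epsilon>0$. There is a network measure $\nu$ of mass at most $\epsilon$ such that, for $1\leq n'\leq L+1$,
\begin{align}\label{correction}
\big\|G_{n'}[\nu]-\delta_{nn'}R\big\|_{L+1}\leq\epsilon\,,\qquad
A^{n'}_{L-1}[\nu]\leq\delta_{nn'}C_L\|R\|_L+\epsilon\,.
\end{align}
\end{lemma}

\begin{proof}
Take the bumps of Lemma \ref{lem:split} with tolerance $\epsilon/2$. Translating all of them by a common vector changes neither (\ref{split1}) nor (\ref{split2}). We may thus assume that they lie in a cube $(0,\ell)^d$, at distance more than $2^{L+1}$ from its boundary. Let $\Lambda$ be the lattice of Lemma \ref{lem:periodic}, with $M$ arbitrary for now. For $t>0$ put
\begin{align}
u^\alpha=t\sum_{j=1}^n\psi^\alpha_j\,,\qquad\nu'=\frac{V}{n!\,t^n}\sum_\alpha\langle u^\alpha_\Lambda\rangle\,.
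\end{align}

Let $(f_1,\ldots,f_{n'})$ lie in window $L+1$. The union of the supports has diameter at most $2^{L+1}$, so after any Euclidean motion it meets at most one $\Lambda$-translate of $\supp u^\alpha$. The average over $y$ in a period cell therefore unfolds to $V^{-1}\int_{\R^d}d^dy$. The supports are also at least $2^{-L-1}$ apart, so no bump meets two of them. Expanding the product gives
\begin{align}\label{unfold}
G_{n'}[\nu'](f_1,\ldots,f_{n'})=\frac{t^{n'-n}}{n!}\sum_\iota\int dO\sum_\alpha\int d^dy\prod_{j=1}^{n'}(\psi^\alpha_{\iota(j)})^{O,y}(f_j)\,,
\end{align}
where $\iota$ runs over the \emph{injective} maps $\{1,\ldots,n'\}\to\{1,\ldots,n\}$. The absolute moment $\int\nu'(d\phi)\prod_j|\phi(f_j)|$ is bounded by the same expression with absolute values inside. There are three cases.
\begin{itemize}
\item If $n'>n$, there is no such $\iota$, and both quantities vanish.
\item If $n'<n$, both are $O(t^{n'-n})$, uniformly in the probes and in $M$.
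\item If $n'=n$, then (\ref{unfold}) is the sum in (\ref{split1}), averaged over permutations and rotations and then smeared. These operations preserve $R$, the windows and the classes of probes. Hence $\|G_n[\nu']-R\|_{L+1}\leq\epsilon/2$ and $A^n_{L-1}[\nu']\leq C_L\|R\|_L$.
\end{itemize}
Since $V\leq2\ell^d$, the mass of $\nu'$ is $O(t^{-n})$ uniformly in $M$. Fix $t$ so large that this mass and the quantities in the second case are at most $\epsilon/2$.

Finally, take $M$ large and use Lemma \ref{lem:periodic} to replace each $u^\alpha_\Lambda$ by a draw which agrees with it to within $\delta$ on all probes. Let $\nu$ be the resulting network measure, with the same weights. Compare $\nu$ and $\nu'$ using the same $O$ and the same $y$, uniform on a period cell of $2\Lambda$. As $|u^\alpha_\Lambda(f)|\leq\sup|u^\alpha|$, every moment and absolute moment of order at most $L+1$ changes by $O(\delta)$, uniformly in the probes and in $M$. For small $\delta$ we obtain (\ref{correction}).
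\end{proof}

\subsection{Summing the Corrections}\label{sec:sum}

Each correction may create very large errors outside the current window, or in higher correlators. These errors are themselves correlators, so later steps can remove them. The second bound in (\ref{correction}) shows that removing them costs little on the windows already treated.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\nu_0$ be any network measure of mass $1-\eta<1$, for instance zero, and set $\epsilon_L=2^{-L}\eta/(1+C_L)$. Given $\nu_0,\ldots,\nu_{L-1}$, apply Lemma \ref{lem:correct} with $\epsilon=\epsilon_{L+1}/(L+1)$ to each of the correlators
\begin{align}
R_n=S_n-G_n[\nu_0+\cdots+\nu_{L-1}]\,,\qquad1\leq n\leq L+1\,.
\end{align}
Let $\nu_L$ be the sum of the $L+1$ resulting measures. It has mass at most $\epsilon_{L+1}$, and
\begin{align}\label{errors}
\big\|S_n-G_n[\nu_0+\cdots+\nu_L]\big\|_{L+1}\leq\epsilon_{L+1}\qquad(n\leq L+1)\,.
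\end{align}
For $L\geq2$ and $n\leq L$, the previous step gave $\|R_n\|_L\leq\epsilon_L$. Therefore
\begin{align}\label{costs}
A^n_{L-1}[\nu_L]\leq C_L\epsilon_L+\epsilon_{L+1}\leq2^{1-L}\,.
\end{align}
The measure $\sum_{L\geq0}\nu_L$ has mass at most one. Put the remaining mass on a draw with $a=0$. This defines a probability law $P$ on the parameters, and the induced field law is Euclidean invariant.

Let $f_1,\ldots,f_n$ be fine probes with disjoint supports. They lie in window $L-1$ for all large $L$. Each $\nu_L$ has finite absolute moments, so (\ref{costs}) shows that $\prod_j\phi_\theta(f_j)$ is $P$-integrable. Its expectation is then the limit of $G_n[\nu_0+\cdots+\nu_L](f_1,\ldots,f_n)$, which is $S_n(f_1,\ldots,f_n)$ by (\ref{errors}).

For (\ref{cosnet}), every $f\in C_c^\infty$ is a finite linear combination of fine probes supported in $\supp f$, so (\ref{realize}) follows by multilinearity. For (\ref{floornet}), we have proved the pointwise statement, with absolute moments bounded on each window. The smeared statement follows from Fubini's theorem.
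\end{proof}

To sample from $P$, one picks a periodic network from a countable list and applies a random Euclidean motion. The freedom in $\nu_0$ lets us make this ensemble resemble a given path integral measure as well.

\begin{corollary}\label{cor:close}
Let $\mu$ be a Euclidean-invariant probability measure on $\mathcal S'(\R^d)$. Let $F$ be a bounded, Lipschitz, $\R^k$-valued function of finitely many smeared fields $\phi(g_i)$, with $g_i\in C_c^\infty$. For any real Schwinger family, the law in Theorem \ref{thm:main} can be chosen with $\E_P[F]$ arbitrarily close to $\E_\mu[F]$.
\end{corollary}

\begin{proof}
Since $\eta$ can be arbitrarily small, it suffices to approximate $\E_\mu[F]$ using a network measure of mass one. After convolving the field with a narrow radial mollifier, we may assume that $\mu$ lives on continuous functions. Put
\begin{align}
\Phi(\phi)=\ell^{-d}\int dO\int_{[0,\ell]^d}d^dy\,F(\phi^{O,y})\,.
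\end{align}
By invariance $\E_\mu[F]=\E_\mu[\Phi]$, which is a limit of finite convex combinations of values $\Phi(\phi)$. Given such a $\phi$, choose a continuous $u$ with compact support in $(0,\ell)^d$ which equals $\phi$ on $[1,\ell-1]^d$. The cube $[0,\ell)^d$ extends to a fundamental domain of $\Lambda$, and $V\to\ell^d$. For large $M$, the mean of $F$ under $\langle u_\Lambda\rangle$ is therefore $\Phi(\phi)+O(1/\ell)$, with a constant depending only on $F$. Take $\ell$ large, and replace $u_\Lambda$ by a draw using Lemma \ref{lem:periodic}.
\end{proof}

Thus a finite network can approximate any finite list of bounded Lipschitz observables of a QFT while reproducing all of its Schwinger functions exactly. The corollary does not require $\mu$ to be related to $S$. Without control of the tails, separated correlators say very little about a typical draw.

\section{What Exactness Requires}\label{sec:requires}

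We next ask which features of the construction are forced. Let $d\geq2$, write $x=(\mathbf x,x^d)$, and let $\tau_s$ be translation by $s\,\mathbf e_1$. We call a Schwinger family \emph{physical} if it has two properties. First, it clusters:
\begin{align}\label{cluster}
S_{n+n'}(f_1,\ldots,f_n,\tau_sg_1,\ldots,\tau_sg_{n'})\longrightarrow S_n(f_1,\ldots,f_n)\,S_{n'}(g_1,\ldots,g_{n'})
\end{align}
as $s\to\infty$, whenever the $f_j$ have disjoint compact supports and the $g_j$ do too. Second, its connected two-point function has a K\"all\'en--Lehmann representation with a non-zero measure $\rho\geq0$. We use this in the form
\begin{align}\label{KL}
S_2(x,0)-S_1^2=\int\rho(dm^2)\int\frac{d^{d-1}p}{(2\pi)^{d-1}\,2E}\,e^{ip\cdot\mathbf x-Ex^d}=\int\tilde\rho(dk)\,e^{ip\cdot\mathbf x-Ex^d}
\end{align}
for $x^d>0$, where $E=\sqrt{p^2+m^2}$ and $\tilde\rho$ is the induced measure on $k=(p,E)$. In $d=2$, convergence forces $\rho(\{0\})=0$.

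\subsection{Depth and Width}\label{sec:size}

The obstruction of \cite{FM} starts from the fact that each neuron in a single layer has momenta along one line. Their proof uses test functions localized in momentum space, and these overlap in position space. We express the same fact as a differential equation, which can be tested at separated points.

\begin{theorem}[Minimal size]\label{thm:size}
No physical Schwinger family is realized by a random field whose draws all have one of the following forms:
\begin{enumerate}[label=(\alph*)]
\item $\phi(x)=\sum_{i=1}^N\sigma_i(w_i\cdot x)$, with a fixed $N<\infty$;
\item $\phi(x)=\Psi(w_1\cdot x,\ldots,w_{d-1}\cdot x)$.
\end{enumerate}
Here the $w_i$, $\sigma_i$ and $\Psi$ may be random, and we assume only that the summands in (a) and the field in (b) are locally integrable.
\end{theorem}

\begin{proof}
Write $\partial_{j\mu}=\partial/\partial x_j^\mu$. In the two cases define, respectively,
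\begin{align}
n=N+1\,,\quad D=\prod_{j<l\leq n}(\partial_{j1}\partial_{ld}-\partial_{jd}\partial_{l1})\,;\qquad\qquad n=d\,,\quad D=\det(\partial_{j\mu})\,.
\end{align}
Every draw satisfies
\begin{align}\label{pde}
D\,\phi(x_1)\cdots\phi(x_n)=0
\end{align}
as a distribution. In case (a), each term of the expanded product contains the same neuron at two positions $j<l$, and is annihilated by the corresponding factor of $D$. In case (b), the draw is constant along a direction orthogonal to all the $w_i$. In a basis containing that direction, one column of the determinant annihilates the product.

We now reduce (\ref{pde}) to a statement about $S_2$. Take $f_j\in C_c^\infty(\{x^d>0\})$ and $g\in C_c^\infty(\{x^d<0\})$. Smear (\ref{pde}) with $\bigotimes_j\tau_{s_j}f_j$ and multiply by $\prod_j\phi(\tau_{s_j}g)$. For well-separated $s_j$, the result is a finite sum of products of $2n$ smeared fields with disjoint supports, so its expectation is given by $S_{2n}$. Send $s_n\to\infty$, then $s_{n-1}\to\infty$, and so on, using (\ref{cluster}). Finally let $g$ approach the delta function at the origin. We find
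\begin{align}\label{pde2}
D\prod_{j=1}^nS_2(x_j,0)=0\qquad\text{whenever all }x_j^d>0\,.
\end{align}

Every monomial of $D$ differentiates every $x_j$, so the constant $S_1^2$ drops out. On the exponentials in (\ref{KL}), $D$ acts as a non-zero constant times $D(k_1,\ldots,k_n)$, the real polynomial obtained by replacing $\partial_{j\mu}$ by $k_{j\mu}$. Apply $D$ once more to (\ref{pde2}) and set every $x_j=(\mathbf0,1)$. This gives
\begin{align}\label{square}
\int D(k_1,\ldots,k_n)^2\prod_{j=1}^ne^{-E_j}\tilde\rho(dk_j)=0\,.
\end{align}

However, $\tilde\rho$ assigns measure zero to every hyperplane through the origin. Indeed, for $(\alpha,\beta)\neq0$, the function $\alpha\sqrt{p^2+m^2}+\beta\cdot p$ is not identically zero. It is real analytic on $\R^{d-1}$ if $m>0$, and on the connected set $\R^{d-1}\setminus\{0\}$ if $m=0$ and $d\geq3$. Its zeros therefore have Lebesgue measure zero. By Fubini's theorem, each factor $p_{j1}E_l-E_jp_{l1}$ is non-zero almost everywhere, and $k_1,\ldots,k_d$ are linearly independent almost everywhere. In both cases $D(k_1,\ldots,k_n)\neq0$ almost everywhere. Since $\tilde\rho\neq0$, this contradicts (\ref{square}).
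\end{proof}

A layered feedforward network with linear output therefore needs two hidden layers, at least $d$ neurons in the first, and at least $d+1$ in total.

Over arbitrary activations the bound $d+1$ is sharp, as one sees with a lookup-table activation in the spirit of \cite{MP}. List all periodic rational sequences on $\Z$ as $U_0,U_1,\ldots$, and choose a continuous $\sigma$ with $\sigma(2^k(2j+1))=U_k(j)$. The draw
\begin{align}
\sigma\Big(2^k+2^{k+1}\sum_{i=1}^dM^{i-1}\big\lfloor x^i/h+\tfrac12\big\rfloor\Big)
\end{align}
equals $U_k(J(m))$ on $Q_m$ whenever $U_k$ has period $q$. This network of $d+1$ neurons has the property of (\ref{floornet}) stated in Lemma \ref{lem:cells}, so the proof of Theorem \ref{thm:main} applies to it for real families. The extra neuron in (\ref{cosnet}) allows us to use the cosine throughout.

\subsection{Estimator Variance}\label{sec:variance}

The law built in Section \ref{sec:exact} has very heavy tails. For an invariant ensemble this cannot be avoided, at any width or depth, if the activations are bounded.

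\begin{theorem}[Infinite variance]\label{thm:variance}
Suppose a physical Schwinger family is realized by a real, translation-invariant random field whose draws are bounded functions, with a bound that may depend on the draw. Then there is an $r>0$ such that
\begin{align}
\E\big[\phi(f)^2\phi(g)^2\big]=\infty
\end{align}
for all non-negative test functions $f,g$ of unit integral with disjoint supports in a common ball of radius $r$.
\end{theorem}

\begin{proof}
Choose $B$ such that $\|\phi\|_\infty^2\leq B$ with positive probability. For $d\geq2$ the measure $\tilde\rho$ has infinite mass. By (\ref{KL}), monotone convergence and rotation invariance, $S_2(x,0)\to+\infty$ as $x\to0$. For small $r$, every pair in the statement thus has $S_2(f,g)>B$.

The sequence $Y_k=\phi(\tau_kf)\phi(\tau_kg)$, $k\in\Z$, is stationary with mean $S_2(f,g)$. Suppose its variance were finite. For large $k$, the four test functions in $Y_0Y_k$ have disjoint supports, so (\ref{cluster}) gives $\operatorname{Cov}(Y_0,Y_k)\to0$. The averages $N^{-1}\sum_{k=1}^NY_k$ then converge to $S_2(f,g)$ in $L^2$. But they are all at most $B$ on a fixed event of positive probability, a contradiction.
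\end{proof}

\subsection{Block Spins with Bounded Estimators}\label{sec:blocks}

Harvey \cite{Harvey} has emphasized that infinite variance prevents conventional Monte Carlo error estimates. We finish by showing that exactness at all scales is compatible with finite variance, if we give up invariance of the law and restrict the smearing functions. A \emph{dyadic cube} is a closed set $Q=2^{-k}(m+[0,1]^d)$ with $k\in\Z$ and $m\in\Z^d$. Its block spin is $\phi(Q)=\int_Q\phi$.

\begin{theorem}[Bounded block spins]\label{thm:blocks}
Let $d\geq1$ and let $S$ be any real Schwinger family. There is a probability law for the parameters of (\ref{cosnet}) under which each $\phi_\theta(Q)$ is a bounded random variable, and
\begin{align}\label{blockmatch}
\E\big[\phi_\theta(Q_1)\cdots\phi_\theta(Q_n)\big]=\int_{Q_1\times\cdots\times Q_n}S_n
\end{align}
for all $n$ and all pairwise disjoint dyadic cubes $Q_1,\ldots,Q_n$.
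\end{theorem}

\begin{proof}
For $k\geq1$, let $\mathcal Q_k$ be the set of dyadic cubes of side $2^{-k}$ in $[-2^k,2^k]^d$, and put $\mathcal Q_0=\emptyset$. Let $W_k$ be the span of the monomials $z_{Q_1}\cdots z_{Q_n}$, where $n\geq1$ and the $Q_j\in\mathcal Q_k$ are pairwise disjoint. Writing each $z_Q$ as the sum over the $2^d$ children of $Q$ embeds $W_k$ in $W_{k+1}$. The right side of (\ref{blockmatch}) defines a linear functional $S$ on each $W_k$, compatibly with these embeddings.

Consider the open set
\begin{align}
Z_k=\big\{z\in\R^{\mathcal Q_{k+1}}:\ |z_Q|<\operatorname{vol}(Q)\text{ for all }Q\in\mathcal Q_k\big\}\,.
\end{align}
The block-spin vectors of network draws are dense in $\R^{\mathcal Q_{k+1}}$. This is Lemma \ref{lem:cells} with $g=1$, $h=2^{-k-1}$ and large $M$, after translating by half a cell.

We claim that every linear functional $\xi$ on $W_{k+1}$ which vanishes on $W_k$ is the expectation under a finitely supported probability law on draws whose block spins lie in $Z_k$. Otherwise $\xi$ lies outside the convex hull of the evaluations at these draws. Finite-dimensional separation and density then give a non-zero $F\in W_{k+1}$ with
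\begin{align}\label{separate}
F(z)\geq\xi(F)\qquad\text{for all }z\in Z_k\,.
\end{align}
The set $Z_k$ is invariant under two kinds of translation. One raises the spin of a child and lowers that of a sibling by the same amount. The other changes the spin of a cube with no parent in $\mathcal Q_k$. Siblings touch at the center of their parent, so no monomial of $F$ contains two of them. Hence $F$ is affine along each of these directions, and by (\ref{separate}) it is constant along them. It follows that $F$ is a polynomial in the variables $z_Q$, $Q\in\mathcal Q_k$.

If $Q,Q'\in\mathcal Q_k$ are equal or touch, they have children which are equal or touch, so $\partial^2F/\partial z_Q\partial z_{Q'}=0$. Thus $F\in W_k$ and $\xi(F)=0$. Now (\ref{separate}) says that $F\geq0$ near the origin. But every monomial of $F$ averages to zero over a small cube centered at the origin. This forces $F=0$, and proves the claim.

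We define finitely supported probability laws $\pi_0,\pi_1,\ldots$ by applying the claim successively to
\begin{align}
\xi_k=2^{k+1}\Big(S-\sum_{j<k}2^{-j-1}\E_{\pi_j}\Big)\Big|_{W_{k+1}}\,.
\end{align}
By induction $\xi_k$ vanishes on $W_k$. Let $P=\sum_{k\geq0}2^{-k-1}\pi_k$. A given dyadic cube $Q$ is a union of cubes of $\mathcal Q_k$ for all large $k$, and then $|\phi_\theta(Q)|<\operatorname{vol}(Q)$ on the support of $\pi_k$. Only finitely many other draws remain, so $\phi_\theta(Q)$ is bounded. Finally, for $F\in W_k$, the terms with $j\geq k$ have mean zero and the terms with $j<k$ sum to $S(F)$. This is (\ref{blockmatch}).
\end{proof}

Sample averages under this law are unbiased and obey the central limit theorem, with no finite-width or cutoff error. The proof gives no useful bound on how the variances grow with the resolution.

\section{Conclusion}\label{sec:conclusion}

We have shown that finite width places no restriction on the Schwinger functions of a scalar field. One cosine network with $d+2$ neurons, or $d+3$ in the complex case, realizes all of them, so its correlators can be Euclidean invariant, reflection positive and clustering at once. The single-layer obstruction of \cite{FM} survives at separated points, but it disappears with a second hidden layer. A no-go theorem covering all finite networks must therefore use more than the reconstructed quantum theory, for example coincident-point moments, tail bounds or properties of the field measure.

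These are existence results. The law $P$ is built from the correlators it reproduces, so it does not compute an unknown theory or cure a sign problem in practice. Each draw is evaluated with $d+2$ cosines, but the weights are unbounded and finely tuned. Of the notions of finite complexity proposed in \cite{FM}, a bound on the number of operations is thus insufficient to constrain the Schwinger functions. Bounded precision is a different matter, which we have not addressed.

Several questions remain. One is whether Theorem \ref{thm:blocks} has an analogue with finite moments for all smooth test functions, so that the network has distributional correlators which differ from those of the target only by contact terms. By Theorem \ref{thm:variance}, the law could not be translation invariant. Another is whether Theorem \ref{thm:main} holds for a non-oscillating activation such as $\tanh$, where Kronecker's theorem is unavailable. Finally, it would be valuable to find a closed-form law for the free scalar, and to extend the construction to fields with spin.

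\end{document}
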